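\documentclass[12pt,a4paper,leqno]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[shortlabels]{enumitem}
\usepackage[hidelinks]{hyperref}

\newtheoremstyle{break}{}{}{\itshape}{}{\bfseries}{}{\newline}{}
\theoremstyle{break}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}

\newcommand{\vl}{\underline{v}}
\newcommand{\vh}{\bar{v}}
\newcommand{\Vl}{\underline{V}}
\newcommand{\Vh}{\bar{V}}
\newcommand{\ch}{\hat{c}}
\newcommand{\e}{\varepsilon}
\newcommand{\de}{\mathop{}\!\mathrm{d}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmax}{argmax}

\title{On Regularity and Randomization \\ in Sequential Screening}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

We determine when the selling formats of \citet{CL} and \citet[hereafter ES]{ES} are optimal for every prior over signals, regular or not. Following \citet[hereafter BP]{BP}, we assume that the conditional valuation distributions have positive densities on a common support and increase smoothly with the signal in the first-order sense. First, we show that menus of options are optimal against one agent, for every prior and every cost in an interval $[c_0,c_1)$, if and only if, at each of these costs, all pairs of types generate the same set of optimal strike prices in two-type problems. Second, when all costs from $c_0$ upward are allowed, we reduce this test to one monotonicity condition, which is invariant to relabeling signals. The condition is sufficient, and it is necessary unless all likelihood ratios are constant on some interval of valuations. Third, we show that with additive normal noise, at every cost, lotteries beat options for some prior. Fourth, we consider two or more agents with the same conditional distributions. Auctions that are monotone, as the auction of ES is, are optimal for all (possibly asymmetric) priors if and only if the signal affects only the probability of gains from trade and not their conditional distribution.

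A seller can supply one good at cost $c$. Until Proposition~\ref{res:auction}, she faces a single agent. When they contract, the agent privately knows a signal $v \in [\vl,\vh]$, his type. Later he privately learns his valuation $V$, drawn from $H_v$. Each $H_v$ has a finite mean and a continuous, positive density $h_v$ on the same interval $(\Vl,\Vh)$, which may be unbounded. For each $V$ in this interval, $g_v(V) = -\partial H_v(V)/\partial v$ exists, is continuous in $v$, and satisfies $0< g_v(V) \le \beta(V)$, where $\beta$ is integrable. These are the standing assumptions of BP. Costs are real numbers below $\Vh$, and we write $\ch = \max\{c,\Vl\}$. A \emph{prior} is any distribution $F$ on $[\vl,\vh]$. It is \emph{standard} if, as in BP, it has a continuous density $f$ that is positive on $(\vl,\vh)$.

A \emph{contract} is a weakly increasing function $q \colon (\Vl,\Vh) \to [0,1]$, giving the probability of trade at each valuation. Without loss, contracts are left-continuous. The \emph{option} with strike $p \in [\Vl,\Vh]$ is the contract $\mathbf{1}\{V>p\}$, which we also denote by $p$. Every contract is a lottery over options. Define the surplus of type $v$, and the rent of type $w$ relative to type $v$, by
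\[
 s_v(q) = \int (V-c)\, q(V) h_v(V) \de V, \qquad
 r_{vw}(q) = \int q(V)\,[H_v(V)-H_w(V)] \de V .
\]
A \emph{mechanism} measurably assigns to each type $v$ a contract $q_v$ and a utility $U(v) \ge 0$ such that
\begin{equation}\label{eq:IC}
 U(w) \ge U(v) + r_{vw}(q_v) \quad \text{for all } v,w.
\end{equation}
Its profit is $\int [s_v(q_v) - U(v)] \de F(v)$.\footnote{This is the usual reduced form of an incentive compatible, interim individually rational stochastic mechanism; see \citet{CL}. Second-period incentive compatibility makes ex post utility convex in $V$, with slope $q_v$. Because the support is common, an agent who has lied about $v$ still reports $V$ truthfully. Integration by parts then gives \eqref{eq:IC}.} An \emph{option menu} is a mechanism in which every $q_v$ is an option. We say that \emph{options are optimal} if some option menu maximizes profit among all mechanisms.

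The known route to this conclusion requires the virtual value
\[
 \psi(v,V) = V - \frac{1-F(v)}{f(v)}\,\frac{g_v(V)}{h_v(V)}
\]
to increase in both arguments. For this purpose, ES assume that $F$ has an increasing hazard rate (A0) and that $g_v(V)/h_v(V)$ decreases in $V$ (A1) and in $v$ (A2). BP show that only A1 is invariant to relabeling signals, and that A1 and A2 together exclude valuations that are bounded below. In static monopoly pricing, by contrast, a posted price is optimal for every prior \citep{My,RZ}. We ask which families $(H_v)$ admit a result of that kind.

First, suppose that there are only two types $v<w$, and that $w$ is $k$ times as likely as $v$. The seller gives $w$ the efficient option, and she gives $v$ a strike in
\[
 P_{vw}(k,c) = \argmax_{p \in [\Vl,\Vh]} \; \bigl[ s_v(p) - k\, r_{vw}(p) \bigr].
\]
Let $K_c(v,w)$ be the set of strikes in $(\Vl,\Vh)$ that belong to $P_{vw}(k,c)$ for some $k>0$.

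\begin{prop}[Two-type test]\label{res:test}
Fix $c_0<c_1\le \Vh$. The following are equivalent.
\begin{enumerate}[(i)]
 \item For each $c \in [c_0,c_1)$, options are optimal for every prior.
 \item For each $c \in [c_0,c_1)$, options are optimal for every standard prior.
 \item For each $c \in [c_0,c_1)$, options are optimal for every three-point prior.
 \item For each $c \in [c_0,c_1)$, the set $K_c(v,w)$ is the same for all $v<w$.
\end{enumerate}
Moreover, at any single cost $c$ at which $K_c(v,w)$ is the same for all $v<w$, options are optimal for every prior.
\end{prop}

To see why the sets must agree, take three types. Suppose that the upper pair never uses a strike in $(a,b)$, while the lower pair uses some $p \in (a,b)$. For a suitable prior, the seller wants to give $p$ to the low type, and she slightly prefers $b$ to $a$ for the middle type. Strikes in an option menu must fall with the type, so she cannot use $b$. But she can give the middle type a lottery that puts a little weight on $b$.

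Next, we turn the test into a formula. Fix a lowest cost $c_0$ and consider the following condition.
\begin{enumerate}[label=A$^*$.]
 \item For all $v<w$, the ratio $\dfrac{H_v(V)-H_w(V)}{(V-c_0)\,h_v(V)}$ is weakly decreasing in $V$ over $(\ch_0,\Vh)$.
\end{enumerate}
This condition involves neither the prior nor the labels of the signals. It holds for every $c_0$ exactly when each $(H_v-H_w)/h_v$ is weakly decreasing, which is A1 with a finite difference in place of the derivative. Call a nonempty open interval of valuations \emph{uninformative} if $h_w/h_v$ is constant on it for all $v$ and $w$. There is no such interval if the densities are analytic, or if they have strictly monotone likelihood ratios.

\begin{prop}[Exact regularity condition]\label{res:exact}
If A$^*$ holds, then options are optimal for every prior and every $c \in [c_0,\Vh)$, and the optimal profit under a standard prior is
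\begin{equation}\label{eq:formula}
 \int_{\ch}^{\Vh} \max_{t \in [\vl,\vh]} \left\{ \int_t^{\vh} [\psi(v,V)-c]\, h_v(V) f(v) \de v \right\} \de V .
\end{equation}
Conversely, suppose that $(\ch_0,\Vh)$ contains no uninformative interval. If options are optimal for every standard prior and every $c \in [c_0,\Vh)$, then A$^*$ holds.
\end{prop}

Thus, under A$^*$, the seller solves a separate static problem at each valuation and serves the types above the resulting cutoff. The converse needs both of its qualifications.\footnote{If $(\ch_0,\Vh)$ is itself uninformative, then all two-type problems coincide after rescaling $k$, so options are optimal whether or not A$^*$ holds. And if $H_v$ is exponential with mean $v>0$, then $K_0(v,w)$ is empty for every pair. Options are then always optimal at the single cost $0$, although A$^*$ fails with $c_0=0$.}

Unlike the assumptions of ES, condition A$^*$ allows a common bounded support. For BP's example $H_v(V)=V^v$ on $(0,1)$, with $c_0=0$, the ratio is $(1-V^{w-v})/v$. Options are therefore optimal for every prior and every nonnegative cost, even though A1 fails. For $V=v+\e$ with standard logistic noise, the logarithmic derivative of $(H_v-H_w)/h_v$ is $H_v-H_w$. In that model, options are optimal for all priors and all $c \ge c_0$ exactly when $(V-c_0)[H_{\vl}(V)-H_{\vh}(V)] \le 1$ for all $V$. Normal noise satisfies A1 and A2, but it never passes the test, however narrow the range of signals.

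\begin{prop}[Normal noise]\label{res:normal}
Suppose that $V=v+\e$, where $\e \sim N(0,\sigma^2)$ is independent of $v$. For every cost $c$, there is a standard prior for which options are not optimal.
\end{prop}

Finally, suppose that there are $n \ge 2$ independent agents, who share the family $(H_v)$ but may have different priors. An \emph{auction} specifies utilities $U_i$ and winning probabilities $x_i$. The latter depend on all signals and valuations and sum to at most one. For each agent $i$, the average of $x_i$ over the other agents must form a mechanism together with $U_i$. Profit is summed over the agents. An auction is \emph{monotone} if each $x_i$ is weakly increasing in $v_i$ and in $V_i$, whatever the others' signals and valuations. The auction of ES is monotone. So is any auction that irons virtual values until they are increasing and then serves the highest one.

\begin{prop}[Competition]\label{res:auction}
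Fix $n\ge 2$ and a cost $c$. A monotone auction is optimal for every profile of standard priors if and only if $(\ch,\Vh)$ is uninformative.
\end{prop}

In particular, if $c \le \Vl$, then every family $(H_v)$ has priors for which no monotone auction is optimal. This again contrasts with \citet{My}.

The closest earlier work is \citet{LS}. For a given prior on finitely many types, and under a strengthening of first-order dominance, they give necessary and sufficient conditions for randomization to be optimal in sequential screening.\footnote{\citet{St} shows that lotteries can help under bunching in static models, and \citet{KS} relate sequential screening to static screening. \citet{Al} compute the best option menu.} Our conditions concern all priors at once. The sufficiency arguments build on known ideas. Condition A$^*$ is a curvature condition in the tradition of \citet{MR} and \citet{Ju}. Working with the downward constraints alone goes back to \citet{Mo} and \citet{MM}, and our plan of first moving each contract onto an ordered family follows \citet{Y1,Y2}. Formula~\eqref{eq:formula} is an instance of the approach of \citet{NS}.\footnote{\citet{Au} gives a general condition under which that approach, and the ironing of \citet{To}, solve the deterministic problem. He also determines when his condition holds for all priors and welfare weights. \citet{Y2} characterizes the menus that are optimal for all priors in a static model, under a maintained ordering of elasticities. He also gives a sufficient condition for a nonrefundable price to be optimal in sequential screening.} The main contribution here is necessity: Proposition~\ref{res:normal} and the converse parts of Propositions~\ref{res:test}, \ref{res:exact}, and \ref{res:auction}. We do not solve for the optimal mechanism when these conditions fail.

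\appendix
\section{Proofs}

\subsection{Two-type problems}

We treat $[\Vl,\Vh]$ as a compact subset of the extended line. The functions $s_v(p)$ and $r_{vw}(p)$ are jointly continuous in the types, the strike, and the cost.\footnote{For the surplus, write $s_v(p)=\int_{H_v(p)}^1 [H_v^{-1}(x)-c]\de x$. The $L^1$ distance between $H_v^{-1}$ and $H_w^{-1}$ is $\int|H_v-H_w| \le |v-w|\int\beta$.} Fix $v<w$ and drop the pair from the notation. The rent $r(p)$ is strictly decreasing in $p$. The set $P(k,c)$ is nonempty and has a closed graph in $(k,c,w)$. The derivative of the objective in $p$ is $k[H_v(p)-H_w(p)]-(p-c)h_v(p)$. Hence $P(k,c) \subset [\ch,\Vh]$, and each maximizer in $(\Vl,\Vh)$ satisfies
\begin{equation}\label{eq:FOC}
 (p-c)\,h_v(p) = k\,[H_v(p)-H_w(p)].
\end{equation}
In particular, $K_c \subset (\ch,\Vh)$. A \emph{gap} is a connected component of $(\ch,\Vh)\setminus K_c$. The pair $(v,w)$ is \emph{simple} at $c$ if $P(k,c)$ has at most two elements for every $k>0$.

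\begin{lem}\label{lem:two}
The following hold for each pair $v<w$.
\begin{enumerate}[(a)]
 \item If $k<k'$, then $\max P(k,c) \le \min P(k',c)$. The maximizers tend to $\ch$ as $k \downarrow 0$ and to $\Vh$ as $k \uparrow\infty$.
 \item Each gap is an open interval $(a,b)$, and $a,b \in P(k,c)$ for some $k>0$.
 \item If $p \in K_c$ and $c<c'<p$, then $p \in K_{c'}$. The relation $p \in K_c(v,w)$ is preserved under limits in $(p,c,w)$ within the region $\ch<p<\Vh$, $w>v$.
 \item The pair is simple at all but countably many costs.
 \item There is no gap at $c$ if and only if $(H_v-H_w)/[(V-c)h_v]$ is weakly decreasing on $(\ch,\Vh)$. In that case, each option $p \in (\ch,\Vh)$ maximizes $s_v-k r_{vw}$, for some $k>0$, among all measurable functions with values in $[0,1]$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For $p \in P(k,c)$ and $p' \in P(k',c)$, adding the two optimality conditions gives $(k'-k)[r(p)-r(p')]\ge0$. The limits hold because $\ch$ is the unique maximizer of $s_v$ and $\Vh$ is the unique minimizer of $r$.

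(b) Take $p$ in a gap, and let $k^*=\sup\{k : \min P(k,c)<p\}$. By (a), $0<k^*<\infty$. By (a) and the closed graph, $P(k^*,c)$ has points on both sides of $p$. Let $a$ and $b$ be the nearest ones. By (a), a strike in $(a,b)$ could be optimal only at $k^*$, so $(a,b)$ misses $K_c$. Since $a,b \in K_c \cup\{\ch,\Vh\}$, the gap is $(a,b)$.

(c) Eliminate $k$ using \eqref{eq:FOC}. Then $p \in (\ch,\Vh)$ belongs to $K_c$ if and only if, for all $x \in [\Vl,\Vh]$,
\[
 \int_p^x \left[ \left(1+\frac{V-p}{p-c}\right) h_v(V) - h_v(p)\,\frac{H_v(V)-H_w(V)}{H_v(p)-H_w(p)} \right] \de V \ge 0 .
\]
The left side is continuous in $(p,c,w)$. It is weakly increasing in $c$ because $\int_p^x (V-p)h_v(V)\de V \ge 0$ for $x$ on either side of $p$.

(d) Write $s_v(p)=I(p)-cT(p)$, where $T(p)=1-H_v(p)$ and $I(p)=\int_p^{\Vh} V h_v(V) \de V$. The value $\max_p [I(p)-cT(p)-kr(p)]$ is a finite convex function of $(c,k) \in \mathbb{R}^2$. Each maximizer $p$ gives the subgradient $-(T(p),r(p))$. Suppose that three maximizers gave collinear subgradients. The middle one would be a convex combination of the other two, and equality of the objective would extend this relation to $I$. That is impossible, since $\de I/\de T=p$ makes $I$ a strictly concave function of $T$. So wherever there are three maximizers, the subdifferential has nonempty interior. Subdifferentials at distinct points have disjoint interiors, so there are only countably many such points.

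(e) If there is no gap, then by (a) the solution $k$ of \eqref{eq:FOC} is weakly increasing in $p$, as required. Conversely, if the ratio is weakly decreasing and $k$ solves \eqref{eq:FOC}, then $(V-c)h_v-k(H_v-H_w)$ is nonpositive below $p$ and nonnegative above $p$.
\end{proof}

\subsection{Increasing allocations}

If $q_v(V) \in [0,1]$ is measurable and weakly increasing in $v$, define the \emph{envelope utility}
\[
 U^q(w) = \int_{\vl}^{w} \int q_t(V)\, g_t(V) \de V \de t .
\]
Then $(q,U^q)$ satisfies \eqref{eq:IC}, since the slack is $\int_v^w \int (q_t-q_v) g_t \de V \de t \ge 0$. In any option menu, $q_v$ is weakly increasing in $v$, as can be seen by adding the two constraints between a pair of types.

\begin{lem}\label{lem:max}
Fix a prior $F$ and a cost $c$.
\begin{enumerate}[(a)]
 \item Let $(q_v)$ be contracts, any two of which are pointwise ordered, and let $\bar q_t=\sup_{v \le t} q_v$. If $U \ge 0$ satisfies \eqref{eq:IC} whenever $v<w$, then $U \ge U^{\bar q}$.
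 \item Some option menu, with its envelope utility, is optimal among the mechanisms in which $q_v$ is weakly increasing in $v$. We denote its profit by $D(F,c)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) For a finite set $A$ of types, let $q^A_t=\max\{q_v : v\in A,\ v \le t\}$, with $\max\emptyset=0$. Fix $w$. Let $u_1<\dots<u_m$ be the points below $w$ at which $q^A$ jumps, and let $u_{m+1}=w$. Adding constraints gives
\[
 U(w) \ge \sum_{j=1}^m r_{u_ju_{j+1}}(q_{u_j}) = U^{q^A}(w).
\]
Choose increasing finite sets along which $q^A_t(V) \uparrow \bar q_t(V)$ at all rational $(t,V)$. The limit and $\bar q$ are weakly increasing in both arguments and agree on a dense set, so they agree almost everywhere. Monotone convergence gives the claim.

(b) By (a), we may assume that $U=U^q$, so profit is linear in $q$. The rule $q$ is the average over $\omega\in(0,1)$ of the rules $\mathbf{1}\{q_v(V)>\omega\}$. Each of these is an option menu with weakly decreasing strikes. A best such menu exists by Helly's selection theorem and dominated convergence.
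\end{proof}

\subsection{Three-type problems}

Let $F^*$ put mass $f_i>0$ on $v_i$, where $v_1<v_2<v_3$. Set $k_1=(f_2+f_3)/f_1$ and $k_2=f_3/f_2$. Every positive $(k_1,k_2)$ arises in this way. For $j=1,2$, \emph{pair $j$} means $(v_j,v_{j+1})$, with rent $r_j$ and maximizers $P_j$. Define
\[
 \Pi(q_1,q_2,q_3) = \sum_{j=1}^{2} f_j\,[s_{v_j}(q_j)-k_jr_j(q_j)] + f_3\, s_{v_3}(q_3).
\]
Let $D^*(c)$ be the maximum of $\Pi$ over \emph{ordered} strikes $p_1\ge p_2\ge p_3$.

\begin{lem}\label{lem:approx}
Let $F^m \to F^*$ weakly.
\begin{enumerate}[(a)]
 \item We have $\limsup_m D(F^m,c) \le D^*(c)$.
 \item Suppose that the contracts $q_1,q_2,q_3$ satisfy
 \begin{equation}\label{eq:strict}
  r_j(q_1)<r_j(q_2)<r_j(q_3), \qquad j=1,2.
 \end{equation}
 For each small $\delta>0$, there is a mechanism that uses only these contracts and $0$, assigns $q_i$ to all types near $v_i$, and gives expected utility at most $\sum_j f_jk_jr_j(q_j)+3\delta$ under $F^*$. Its profit under $F^m$ has a limit of at least $\Pi(q_1,q_2,q_3)-3\delta$.
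\end{enumerate}
\end{lem}

\begin{proof}
(a) Let $(p^m,U^m)$ be the menu from Lemma~\ref{lem:max}(b) for $F^m$. Utilities and per-type profits are uniformly bounded. Choose $\e_m\downarrow0$ so that the $F^m$-mass within $\e_m$ of $v_i$ tends to $f_i$. In that neighborhood, choose $v_i^m$ whose profit is within $\e_m$ of the supremum. Along a subsequence that attains the limit superior, $p^m(v^m_i)\to p_i$ and $U^m(v_i^m)\to U_i$. The limits satisfy $p_1\ge p_2\ge p_3$, $U_1\ge0$, and $U_{j+1}\ge U_j+r_j(p_j)$. So the limit superior is at most $\sum_i f_i[s_{v_i}(p_i)-U_i] \le \Pi(p_1,p_2,p_3)$.

(b) Set $U_1=\delta$ and $U_{j+1}=U_j+r_j(q_j)+\delta$. Let
\[
 U(v)=\max\Bigl\{0,\ \max_i\, [U_i+r_{v_iv}(q_i)]\Bigr\},
\]
and assign to $v$ a contract that attains the maximum. This is a mechanism. By \eqref{eq:strict}, for small $\delta$ the maximum at $v_i$ is attained only by $q_i$. The same is then true near $v_i$. Per-type profit is bounded and is continuous at each $v_i$, so expected profit converges.
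\end{proof}

\begin{lem}\label{lem:three}
Suppose that $(v_1,v_2)$ and $(v_2,v_3)$ are simple at $c$ and that $K_c(v_1,v_2)\ne K_c(v_2,v_3)$. Then at cost $c$, options fail to be optimal for some three-point prior and for some standard prior.
\end{lem}

\begin{proof}
Some strike $p \in P_j(k,c)$ of one pair $j$ lies in a gap $(a,b)$ of the other pair $i$. By simplicity, $p$ is the least or the greatest element of $P_j(k,c)$. By Lemma~\ref{lem:two}(a), the sets $P_j(k',c)$ converge to $\{p\}$ as $k' \to k$ from the corresponding side, and they are singletons for all but countably many $k'$. After moving $p$ slightly, we can therefore choose $k_j$ with $P_j(k_j,c)=\{p\}$. By Lemma~\ref{lem:two}(b) and simplicity, we can choose $k_i$ with $P_i(k_i,c)=\{a,b\}$.

Suppose that $i=2$. The unconstrained maximizers of $\Pi$ over strikes are $(p,a,\ch)$ and $(p,b,\ch)$, and only the first is ordered. Let $q_2$ be the lottery with weight $1-\theta$ on $a$ and $\theta$ on $b$. For small $\theta>0$, the triple $(p,q_2,\ch)$ satisfies \eqref{eq:strict}. Now change the prior so that $k_2$ becomes $k_2+\e$ and $k_1$ stays fixed. The new objective is a positively weighted sum of the three old terms, minus $\e f_2$ times the rent $r_2$ of the middle contract. The triple $(p,q_2,\ch)$ maximizes each old term. As $\e\downarrow0$, the ordered maximizers of the new objective converge to $(p,a,\ch)$, and $r_2(a)>r_2(q_2)$. Hence $\Pi(p,q_2,\ch)>D^*(c)$ for small $\e$.

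Suppose that $i=1$. Now the only ordered maximizer is $(b,p,\ch)$. Let $q_1$ put weight $1-\theta$ on $b$ and $\theta$ on $a$, with $\theta>0$ so small that $(q_1,p,\ch)$ satisfies \eqref{eq:strict}. Change $k_1$ to $k_1-\e$. Since $r_1(q_1)>r_1(b)$, the same argument gives $\Pi(q_1,p,\ch)>D^*(c)$.

In either case, apply Lemma~\ref{lem:approx} with $\delta$ small, first to the constant sequence $F^*$ and then to standard priors converging to $F^*$.
\end{proof}

\subsection{Proof of Proposition~\ref{res:test}}

\emph{Sufficiency.} Fix a cost $c$ at which all pairs have the same set $K_c$. Let $\mathcal{C}$ consist of the options with strikes in $K_c\cup\{\ch,\Vh\}$ and all lotteries over the two endpoints of a gap. Any two members of $\mathcal C$ are pointwise ordered, and each $s_v$ maps $\mathcal C$ onto $[0,s_v(\ch)]$.

Take any mechanism $(q,U)$. For each $v$, choose $\tilde q_v \in\mathcal C$ with $s_v(\tilde q_v)=\max\{s_v(q_v),0\}$. We claim that
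\begin{equation}\label{eq:rent}
 r_{vw}(\tilde q_v)\le r_{vw}(q_v) \quad\text{for all } w>v.
\end{equation}
This is clear if $\tilde q_v=0$. If $\tilde q_v$ is the efficient option $\ch$, then $q_v=\tilde q_v$ almost everywhere. In the remaining case, because $K_c=K_c(v,w)$, Lemma~\ref{lem:two}(b) shows that $\tilde q_v$ is supported on $P_{vw}(k,c)$ for some $k>0$. It therefore maximizes $s_v-kr_{vw}$ among all contracts. Since it has the same surplus as $q_v$, the claim follows.

By \eqref{eq:rent}, the pair $(\tilde q,U)$ satisfies \eqref{eq:IC} whenever $v<w$. Let $\bar q_t=\sup_{v\le t}\tilde q_v$. Lemma~\ref{lem:max}(a) gives $U^{\bar q}\le U$. Also, $\bar q_v \ge \tilde q_v$ and both vanish below $c$, so $s_v(\bar q_v)\ge s_v(q_v)$. Thus $(\bar q,U^{\bar q})$ earns at least as much as $(q,U)$ from every type. By Lemma~\ref{lem:max}(b), options are optimal. This proves the last statement of the proposition and shows that (iv) implies (i). Clearly, (i) implies (ii) and (iii).

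\emph{Necessity.} Assume (ii) or (iii). By Lemma~\ref{lem:two}(c), if two pairs have the same set along a sequence of costs decreasing to $c$, then they have the same set at $c$. So Lemmas~\ref{lem:two}(d) and \ref{lem:three} give
\begin{equation}\label{eq:adjacent}
 K_c(v_1,v_2)=K_c(v_2,v_3) \quad \text{whenever } v_1<v_2<v_3,
\end{equation}
for every $c\in[c_0,c_1)$. If $v<w<u<\vh$, then two applications of \eqref{eq:adjacent} give $K_c(v,w)=K_c(u,\vh)$. Hence all pairs with $w<\vh$ have the same set $K_c$. For $v>\vl$, we also have $K_c(v,\vh)=K_c(\vl,v)=K_c$.

Only the pair $(\vl,\vh)$ remains. Let $w\uparrow\vh$ in the pair $(\vl,w)$. By Lemma~\ref{lem:two}(c), $K_c\subset K_c(\vl,\vh)$. If $(a,b)$ is a gap of $K_c$, then $a$ and $b$ are both optimal for $(\vl,w)$ at
\[
 k=\frac{s_{\vl}(a)-s_{\vl}(b)}{r_{\vl w}(a)-r_{\vl w}(b)},
\]
and this remains true at $w=\vh$. By Lemma~\ref{lem:two}(a), a point of $K_c(\vl,\vh)$ in $(a,b)$ would be a third maximizer. So $K_c(\vl,\vh)=K_c$ at each cost in $[c_0,c_1)$ at which this pair is simple, and hence at each cost in $[c_0,c_1)$.

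\subsection{Gaps that are common to all pairs}

Fix $v<w<u$ and let $\ell=h_w/h_v$. For an interval $G$ of valuations, define
\[
 M_v(G)=\int_G h_v, \qquad W_v(G,c)=\int_G (V-c)h_v, \qquad R_{vw}(G)=\int_G (H_v-H_w),
\]
and similarly for other types. For $G \subset (\ch,\Vh)$, we compare two averages of $\ell$:
\[
 y(G,c)=\frac{W_w(G,c)}{W_v(G,c)}, \qquad \bar\ell(G)=\frac{M_w(G)}{M_v(G)} .
\]

\begin{lem}\label{lem:tangent}
Let $G=(a,b)$ and $p \in [a,b]$. Suppose that, for each of the three pairs drawn from $\{v,w,u\}$, we have $p\in K_c$ and $a,b\in P(k,c)$ for some $k>0$. Then $y(G,c)=\ell(p)$.
\end{lem}

\begin{proof}
For the pair $(v,w)$, indifference between $a$ and $b$ gives $k=W_v/R_{vw}$. By Lemma~\ref{lem:two}(a), $p$ is optimal at the same $k$. The other pairs are similar. So \eqref{eq:FOC} gives
\[
 \frac{W_v}{(p-c)h_v(p)}=\frac{R_{vw}}{H_v(p)-H_w(p)}=\frac{R_{vu}}{H_v(p)-H_u(p)}
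\]
and
\[
 \frac{W_w}{(p-c)h_w(p)}=\frac{R_{wu}}{H_w(p)-H_u(p)}.
\]
Since $R_{wu}=R_{vu}-R_{vw}$, all of these ratios are equal.
\end{proof}

\begin{lem}\label{lem:rigid}
Suppose that, for each $c\in[c_0,\Vh)$, all pairs have the same set $K_c$. Then every gap at $c_0$ is uninformative.
\end{lem}

\begin{proof}
We raise the cost and follow the gaps until they close. Along the way, $y$ is repelled from $\bar\ell$, which turns out to force the two averages to be equal from the start.

\emph{Step 1: the path of a gap.} Fix $p$ in a gap at $c_0$. By Lemma~\ref{lem:two}(c), there is $\kappa=\kappa(p)\in(c_0,p]$ such that $p$ lies in a gap $G_c(p)=(a_c,b_c)$ for all $c\in[c_0,\kappa)$, and either $\kappa=p$ or $p\in K_\kappa$. These gaps shrink as $c$ rises. Their endpoints are right-continuous in $c$, because otherwise Lemma~\ref{lem:two}(c) would put a point of $K_c$ inside $G_c(p)$.

\emph{Step 2: the motion of $y$.} For the pair $(v,w)$, both endpoints are optimal at $k_{vw}(c)=W_v(G_c,c)/R_{vw}(G_c)$. Let $c<c'<\kappa$ and $J=(a_c,b_{c'})$. Since $a_c$ is optimal at $c$ and $b_{c'}$ is optimal at $c'$,
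\[
 W_v(J,c)\ge k_{vw}(c)R_{vw}(J), \qquad W_v(J,c')\le k_{vw}(c')R_{vw}(J).
\]
The reverse inequalities hold on $J'=(a_{c'},b_c)$. Therefore,
\[
 -\frac{M_v(J)}{R_{vw}(J)} \le \frac{k_{vw}(c')-k_{vw}(c)}{c'-c} \le -\frac{M_v(J')}{R_{vw}(J')} .
\]
Both intervals contain $G_{c'}$, so $k_{vw}$ is locally Lipschitz on $[c_0,\kappa)$. By Step~1, the right derivative of $\log k_{vw}$ is $-M_v/W_v$, evaluated on $G_c$. This expression does not involve $w$, and the same calculation applies to the other pairs. It follows that $k_{vw}/k_{vu}=1+R_{wu}/R_{vw}$ is constant in $c$. Hence
\[
 y_c := y(G_c,c)=\frac{k_{wu}}{k_{vw}}\cdot\frac{R_{wu}}{R_{vw}}
\]
is locally Lipschitz, with right derivative
\begin{equation}\label{eq:motion}
 y_c' = y_c\left(\frac{M_v}{W_v}-\frac{M_w}{W_w}\right) = \frac{M_v}{W_v}\,\bigl[y_c-\bar\ell(G_c)\bigr].
\end{equation}

\emph{Step 3: $y_c\to\ell(p)$ as $c\uparrow\kappa$.} Let $a$ and $b$ be the limits of the endpoints. If $a=b=p$, the claim follows from the continuity of $\ell$. Suppose that $a<b$. Since $a\ge\kappa$, the weight $k(c)$ of each pair has a positive, finite limit. At that weight and cost $\kappa$, both $a$ and $b$ are optimal. We cannot have $\kappa=p$, for then $a=p=\kappa$ would violate \eqref{eq:FOC}. So $p\in K_\kappa$, and Lemma~\ref{lem:tangent} gives the claim.

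\emph{Step 4: $y=\bar\ell$ on every gap.} We use a stopping argument of the Calder\'on--Zygmund kind. Suppose that $y(G,\tilde c)<\lambda<\bar\ell(G)$ for some gap $G$ at some cost $\tilde c\ge c_0$. Say that $p\in G$ \emph{stops} if $\bar\ell(G_c(p))\le\lambda$ for some $c\in[\tilde c,\kappa(p))$. By right-continuity, there is then a least such cost $\tau(p)$. Every point of $G_{\tau(p)}(p)$ has the same gaps as $p$ up to that cost, so it stops at the same cost. The points that stop thus form a countable disjoint union of intervals, on each of which $\int(h_w-\lambda h_v)\le0$.

If $p$ does not stop, then by \eqref{eq:motion}, $y_c$ decreases whenever it is below $\lambda$. It starts below $\lambda$, so Step~3 gives $\ell(p)<\lambda$. Combining the two sets of points, we get $\int_G(h_w-\lambda h_v)\le0$. This contradicts $\bar\ell(G)>\lambda$. Reversing all inequalities rules out $y>\bar\ell$.

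By Step~4 and \eqref{eq:motion}, $y_c$ is constant along each path. By Step~3, $\ell(p)=y(G,c_0)$ for every $p$ in a gap $G$ at $c_0$. So all types below $\vh$ have the same distribution of $V$ conditional on $G$. By the continuity of $H_w$ in $w$, so does $\vh$.
\end{proof}

\subsection{Proof of Proposition~\ref{res:exact}}

Suppose that A$^*$ holds. By Lemma~\ref{lem:two}(e) and (c), no pair has a gap at any $c\ge c_0$. Options are then optimal by Proposition~\ref{res:test}.

Let $F$ be standard. If $q$ is weakly increasing in $v$, then by Fubini's theorem the profit from $(q,U^q)$ is
\[
 \iint q_v(V)\,[\psi(v,V)-c]\,h_v(V)f(v)\de v\de V.
\]
For each $V$, the function $v \mapsto q_v(V)$ is a mixture of cutoff rules. Also, $\psi\le c$ when $V\le c$. So $D(F,c)$ is at most \eqref{eq:formula}.

For the reverse inequality, choose a measurable maximizer $t(V)$ in \eqref{eq:formula} and let $q_v(V)=\mathbf 1\{V>\ch,\ v\ge t(V)\}$. Then $(q,U^q)$ satisfies \eqref{eq:IC} and earns \eqref{eq:formula}, although $q_v$ need not increase in $V$. The sufficiency proof of Proposition~\ref{res:test} used that monotonicity only to compare $q_v$ with a maximizer of $s_v-kr_{vw}$. By Lemma~\ref{lem:two}(e), the comparison now holds without it. So some option menu earns at least \eqref{eq:formula}.

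For the converse, apply Proposition~\ref{res:test} with $c_1=\Vh$, and then Lemma~\ref{lem:rigid}. Every gap at $c_0$ is uninformative, so there is none. Lemma~\ref{lem:two}(e) gives A$^*$.

\subsection{Proof of Proposition~\ref{res:normal}}

Fix $c$ and $v<w$. The function
\[
 d(p)=\frac{H_v(p)-H_w(p)}{h_v(p)}=\int_0^{w-v}\exp\left(\frac{(p-v)x-x^2/2}{\sigma^2}\right)\de x
\]
is strictly convex and grows exponentially. The derivative of the two-type objective has the sign of $kd(p)-(p-c)$. So the objective has at most one maximizer other than $+\infty$, and every pair is simple at $c$. The weight $k=(p-c)/d(p)$ is positive and weakly increasing on $K_c(v,w)$, but it tends to $0$ as $p\to\infty$. Hence there is a gap $(a,\infty)$. By Lemma~\ref{lem:two}(b), $a\in K_c(v,w)$.

Suppose that options are optimal for every standard prior. Lemma~\ref{lem:three} gives \eqref{eq:adjacent}, so all pairs of types below $\vh$ have the same set $K_c$ and the same gap $G=(a,\infty)$. For $v<w<u<\vh$, Lemma~\ref{lem:tangent} gives $y(G,c)=\ell(a)$. This is impossible, since $y(G,c)$ is an average of $\ell$ over $(a,\infty)$ and $\ell$ is strictly increasing.

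\subsection{Proof of Proposition~\ref{res:auction}}

\emph{Sufficiency.} We use the following standard properties of ironing \citep{My,BBBB}. Let $\phi$ be integrable with respect to a finite atomless measure $\nu$ on an interval. Its ironed version $\bar\phi$ is weakly increasing. For each bounded, weakly increasing $x$, we have $\int\phi x\de\nu\le\int\bar\phi x\de\nu$, with equality if $x$ is a function of $\bar\phi$. The map $\phi\mapsto\bar\phi$ preserves order and fixes constants.

Suppose that $(\ch,\Vh)$ is uninformative. Then $c>\Vl$, since the distributions $H_v$ are distinct. On $(c,\Vh)$, we can write $h_v=\pi(v)h$, where $\pi(v)=1-H_v(c)$ and $h$ is a probability density with survival function $S$.

Take any auction and any agent, with prior $F$, interim contracts $q_v$, and utility $U$. Let $X(v)=\int_c^{\Vh}q_vS\de V$. For $v<w$, dropping the valuations below $c$ from \eqref{eq:IC} gives
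\[
 U(w)\ge U(v)+[\pi(w)-\pi(v)]X(v).
\]
Apply Lemma~\ref{lem:max}(a) to the contracts $\mathbf 1\{V>c\}X(v)/\int_c^{\Vh} S$. We get $U(w)\ge\int_{\vl}^w\bar X\pi'\de v$, where $\bar X(t)=\sup_{v\le t}X(v)$. Let $\de\nu=\pi f\de v$ and $\eta=(1-F)\pi'/(\pi f)$. Iron $-\eta$ with respect to $\nu$ and call the result $-\bar\eta$. Then $\bar\eta$ is nonnegative and weakly decreasing, and
\[
 \int U\de F\ge\int\eta\bar X\de\nu\ge\int\bar\eta\bar X\de\nu\ge\int\bar\eta X\de\nu .
\]
So the profit from this agent is at most
\[
 \int\!\!\int_c^{\Vh} q_v(V)\left[V-c-\bar\eta(v)\frac{S(V)}{h(V)}\right]h(V)\de V\de\nu(v).
\]
For each $v$, iron the bracket in $V$ with respect to $h$. Call the result $\chi(v,V)$, and set $\chi=-\infty$ for $V\le c$. This score is weakly increasing in both arguments and depends on $v$ only through $\bar\eta(v)$. With $\chi_i$ denoting the score of agent $i$, total profit is at most $\E\max\{0,\chi_1,\dots,\chi_n\}$.

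Now award the good to the highest positive score, break ties by index, and use envelope utilities. This auction is monotone. Each $X$ is weakly increasing and is a function of $\bar\eta$, and each $q_v$ is a function of $\chi(v,\cdot)$. So every inequality above is an equality.

\emph{Necessity.} Suppose that $(\ch,\Vh)$ is not uninformative. We treat the best rival valuation as a random cost of serving agent~1. The slack in his incentive constraints at some costs will allow the seller to reverse the order of strikes at others.

\emph{Step 1: three types.} For $v_1<v_2<v_3$, let $d_j=(H_{v_j}-H_{v_{j+1}})/h_{v_j}$. For some triple, $d_1/d_2$ is not constant on $(\ch,\Vh)$. Suppose otherwise, and take $\vl<v<w<u$. The triples $(\vl,v,w)$ and $(\vl,v,u)$ show that $H_v-H_w$ and $H_v-H_u$ are proportional on this interval, so $H_w-H_u$ is proportional to both. The triple $(v,w,u)$ then shows that $h_v$ and $h_w$ are proportional. By continuity this extends to the extreme types, a contradiction.

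For such a triple, choose $\alpha_1,\alpha_2>0$ and $z_+,z_-\in(\ch,\Vh)$ so that $\alpha_1d_1-\alpha_2d_2$ is positive at $z_+$ and negative at $z_-$. Let $F^*$ be the prior with $k_j=\e\alpha_j$. By Lemma~\ref{lem:two}(a) and \eqref{eq:FOC}, at cost $z\in\{z_+,z_-\}$ every optimal strike of pair $j$ equals $z+\e\alpha_jd_j(z)+o(\e)$. Fix a small $\e$. By the closed graph, $z_+$ and $z_-$ have compact neighborhoods $N_+,N_-\subset(\ch,\Vh)$ such that every optimal strike of pair~1 is strictly above every optimal strike of pair~2 at costs in $N_+$, and strictly below at costs in $N_-$.

\emph{Step 2: two strike schedules.} At cost $z$, let $p^*(z)$ be the largest ordered maximizer of $\Pi$, with value $D^*(z)$. Let $p^\circ(z)$ be the largest unconstrained maximizer over strikes, with value $D^\circ(z)\ge D^*(z)$. The objective is additively separable in the strikes and has increasing differences in each strike and $z$. Both constraint sets are compact lattices. So both schedules exist and are weakly increasing in $z$ \citep{Tp}.

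On $N_+$, the unconstrained maximizers satisfy $p_1>p_2>p_3=z$, so they are also the ordered maximizers. On $N_-$, none of them is ordered. By compactness, there is $\gamma>0$ such that
\[
 r_j(p^*_{i+1}(z))-r_j(p^*_i(z))\ge\gamma \ \text{ on } N_+ \quad (i,j=1,2), \qquad
 D^\circ-D^*\ge\gamma \ \text{ on } N_- .
\]

\emph{Step 3: an auction.} Let $Z=\max\{c,V_2,\dots,V_n\}$. The $H_v$-probabilities of $N_+$ and $N_-$ are positive and continuous in $v$. So there is $\rho>0$ such that $Z$ falls in each of these sets with probability at least $\rho$, whatever the rivals' priors. Choose $\theta\in(0,1)$ with $(1-\theta)\rho\gamma>\theta(\vh-\vl)\int\beta$. Then choose standard priors for the rivals, so concentrated near $\vl$ that $\sum_{l\ge2}\E[v_l-\vl]\int\beta<\theta\rho\gamma/2$, where $v_l$ here denotes the signal of rival $l$.

Agent~1 chooses an index $i\in\{1,2,3\}$ or stays out. His strike is $p_i^*(Z)$ with probability $1-\theta$ and $p_i^\circ(Z)$ with probability $\theta$. He wins if $V_1$ exceeds his strike. If he does not win, the good goes to the rival with the highest valuation, provided that this valuation exceeds $c$.

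By the choice of $\theta$, the three interim contracts of agent~1 satisfy \eqref{eq:strict}. Assign them as in Lemma~\ref{lem:approx}(b), with $3\delta<\theta\rho\gamma/2$. Each rival's winning probability does not depend on his own signal. It is weakly increasing in his valuation, because the schedules are weakly increasing. Give the rivals their envelope utilities, which total less than $\theta\rho\gamma/2$ in expectation. The profit from this auction is
\[
 \E[x_1(V_1-Z)-U_1]+\E[Z-c]-\sum_{l\ge2}\E U_l .
\]
Let agent~1's prior run through standard priors $F^m\to F^*$. Conditional on his type, the first term is bounded and is continuous at the three atoms of $F^*$. So its limit is at least
\[
 \E[(1-\theta)D^*(Z)+\theta D^\circ(Z)]-3\delta \ \ge\ \E D^*(Z)+\theta\rho\gamma-3\delta .
\]
The limiting profit therefore strictly exceeds $\E D^*(Z)+\E[Z-c]$.

\emph{Step 4: monotone auctions.} In any auction, realized surplus is at most $x_1(V_1-Z)+Z-c$. In a monotone auction, Lemma~\ref{lem:max}(a) shows that $U_1$ is at least the envelope utility of agent~1's interim contracts. That utility is the average, over the rivals' signals and valuations, of the envelope utilities of the conditional rules $x_1$. Applying Lemma~\ref{lem:max}(b) to each conditional rule bounds profit by $\E D(F^m,Z)+\E[Z-c]$. Since $Z\ge c$, the values $D(F^m,Z)$ are uniformly bounded. By Lemma~\ref{lem:approx}(a) and Fatou's lemma, the limit superior of this bound is at most $\E D^*(Z)+\E[Z-c]$. For large $m$, the auction of Step~3 earns strictly more than every monotone auction.

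\end{document}
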